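# Online Prediction of Nonstationary Time Series Has a Threshold at $e^{-\sqrt j}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a time series can be predicted online if the transformation that makes it stationary is unknown. The series follows a non-explosive autoregression of infinite order whose lag-$j$ coefficient is at most $Le^{-w(j)}$. No assumption is made on the number, location or order of its unit roots. The minimax regret for squared loss is governed by Carleson's sum $\sum_j w(j)j^{-3/2}$. If the sum diverges, the regret is polylogarithmic and has the same order as for uniformly stable series. If it converges and $L$ is large enough, the regret for one series is $T/w(T)$ up to a factor $\log w(T)$, and the regret for two or more series is linear in $T$. For one series we also give a parameter-free method with sublinear regret against every non-explosive filter with summable coefficients, on arbitrary unbounded sequences whose residuals have bounded average fourth power. For two cointegrated series no such method exists.

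## 1 Introduction

A nonstationary series is usually forecast in two stages. Trends and seasonal effects are removed by differencing, and an autoregression is fitted to what remains. Together the two stages form one linear filter, which may have zeros on the unit circle but has none inside it.

Anava et al. (2013) showed how to carry out the second stage online, and Liu et al. (2016) added a known differencing transformation. Xie, Bijral and Lavista Ferres (2016) observed that an online forecaster cannot be expected to know the transformation. Their method NonSTOP selects it from a finite list and covers seasonality and cointegration. Their analysis needs geometrically decaying autoregressive coefficients, and they leave longer memory to future work.

This raises a basic question. If the finite list is replaced by all non-explosive transformations, can the series still be predicted, and at what cost?

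### 1.1 Contributions

We answer this question for every regular rate of coefficient decay (Theorems 3.2 and 4.1). Table 1 gives the main cases.

**Table 1: Order of the minimax regret**

| Decay at lag $j$ | One series | Two or more series |
|---|---|---|
| $e^{-j^\gamma}$, $\frac12\le\gamma\le1$ | $(\log T)^{1+1/\gamma}$ | $(\log T)^{1+1/\gamma}$ |
| $e^{-j^\gamma}$, $0<\gamma<\frac12$ | between $T^{1-\gamma}$ and $T^{1-\gamma}\log T$ | $T$ |
| $j^{-\beta}$, $\beta>1$ | between $\frac{T}{\log T}$ and $\frac{T\log\log T}{\log T}$ | $T$ |

As $\gamma$ falls below $1/2$, the regret jumps from $\log^3T$ to more than $\sqrt T$ for one series, and to $T$ for two. Uniformly stable series have no such threshold.

We then remove all knowledge of the decay. For one series, a single algorithm asymptotically matches every non-explosive filter with summable coefficients, with no stochastic assumptions (Theorem 5.1). For two series, every algorithm has linear regret on some fixed Gaussian process.

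The algorithms aggregate over large finite sets of filters, and we do not claim that they are computationally efficient. The proofs are in the appendices.

### 1.2 Related Work

Polylogarithmic regret is known for marginally stable linear dynamical systems under stochastic noise (Ghai et al., 2020; Tsiamis and Pappas, 2023). Pai and Zheng (2026) obtain it under adversarial noise, given a preliminary forecast with bounded error. We also use preliminary forecasts. These works have a finite-dimensional state, so the data grow at most polynomially, and they truncate a geometrically decaying filter. Our results locate the decay rate at which this approach, and every other, stops giving polylogarithmic regret.

For autoregressions of infinite order, Goldenshluger and Zeevi (2001) and Ing (2007) treat stable processes. Ing, Sin and Yu (2010) allow integration of a fixed finite order. Aggarwal (2026) finds minimax regret under coefficient decay for logistic prediction from exogenous inputs. We know of no earlier minimax or universal prediction result for the whole non-explosive class.

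The sum $\sum w(j)j^{-3/2}$ comes from Carleson's (1952) uniqueness theorem for analytic functions in the disc. That theorem, and the existence of smooth functions with a singular inner factor when the sum converges, belong to classical function theory. We prove the versions we need. Our lower bounds use the testing method of Yang and Barron (1999) and the counting argument of Rissanen (1986). The upper bounds use exponential weights (Cesa-Bianchi and Lugosi, 2006).

## 2 Preliminaries: Time Series Modeling

### 2.1 Non-Explosive Filters

Let $x_t\in\mathbb R^k$, with $x_t=0$ for $t\le0$, and let $Bx_t=x_{t-1}$. A *filter* is a formal power series $\Phi(z)=I-\sum_{j\ge1}A_jz^j$ with real $k\times k$ coefficients. It predicts $\sum_jA_jx_{t-j}$ and leaves the residual
$$\varepsilon_t=\Phi(B)x_t. \tag{1}$$
It is *non-explosive* if $\sum_j\|A_j\|<\infty$ and $\det\Phi(z)\ne0$ for $|z|<1$. Invertible SARIMA and error-corrected VARMA models have non-explosive filters with geometric decay. ARFIMA models with $d>0$ have non-explosive filters with polynomial decay.

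For a power series $G$, let $[G]_T$ be the matrix of $G(B)$ acting on sequences of length $T$. We compare filters through the operator norm
$$d_T(\Psi,\Phi)=\big\|[\Psi\Phi^{-1}-I]_T\big\|.$$
On $[1,T]$, the residuals of $\Psi$ and $\Phi$ differ in $\ell_2$ by at most $d_T(\Psi,\Phi)\|\varepsilon\|_2$. If $G$ is analytic in the disc, then
$$\|[G]_T\|\le\sup_{|z|<1}\|G(z)\|,\qquad \|[G]_T\|\le e\sup_{|z|=e^{-1/T}}\|G(z)\|. \tag{2}$$
The first bound follows from Parseval's identity. The second follows from the first after conjugating by $\mathrm{diag}(e^{-t/T})$.

### 2.2 Decay Classes and Regret

We make two assumptions on the rate $w:[0,\infty)\to[0,\infty)$.

- **W1)** $w$ is continuous, increasing and concave, $w(0)=0$, and $\liminf_{j\to\infty}w(j)/\log j>1$.
- **W2)** $w$ is regularly varying, and $s\mapsto w(e^s)$ is convex on $[0,\infty)$.

Examples are $j^\gamma$ for $0<\gamma\le1$ and $\beta\log(1+j)$ for $\beta>1$. Put
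$$S(w)=\sum_{j\ge1}w(j)\,j^{-3/2}.$$
For $L\ge1$, let $\mathcal A=\mathcal A_k(w,L)$ be the set of non-explosive filters such that every entry of $A_j$ is at most $Le^{-w(j)}$ in absolute value.

A forecaster chooses $\tilde x_t$ from $x_1,\dots,x_{t-1}$. When (1) holds with independent $\varepsilon_t\sim N(0,I)$, define
$$\mathrm{Regret}_T(\Phi)=\mathbb E\sum_{t=1}^T\big(\|x_t-\tilde x_t\|^2-\|\varepsilon_t\|^2\big),\qquad R_T=\inf_{\text{forecasters}}\ \sup_{\Phi\in\mathcal A}\mathrm{Regret}_T(\Phi).$$
The regret is the expected total squared distance from $\tilde x_t$ to the conditional mean of $x_t$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k,w,L$. Rates are stated for all sufficiently large $T$.

## 3 Univariate Methods

### 3.1 Aggregating Filters

The usual analysis of exponential weights needs bounded losses. Series generated by $\mathcal A$ can grow like $e^{c\sqrt t}$, yet a constant learning rate suffices. We state this for every $k$, since Section 4 uses it too.

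> **Algorithm 1: Exponential weights over filters**
>
> **Input:** a finite set $\mathcal N\subset\mathcal A$.
>
> For $t=1,\dots,T$:
> 1. Set $\rho_t(\Psi)\propto\exp\big(-\frac18\sum_{s<t}\|\Psi(B)x_s\|^2\big)$ for $\Psi\in\mathcal N$.
> 2. Output the $\rho_t$-average of the predictions of these filters.

**Theorem 3.1.** *For every $k\ge1$ and $\Phi\in\mathcal A$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T(\Phi)\le C\Big(\log|\mathcal N|+T\min_{\Psi\in\mathcal N}d_T(\Psi,\Phi)^2\Big).$$

### 3.2 Minimax Regret

**Theorem 3.2.** *Let $k=1$.*

*(a) If $S(w)=\infty$, then $R_T\asymp w^{-1}(\log T)\log T$.*

*(b) If $S(w)<\infty$, there is $L_0=L_0(w)$ such that for $L\ge L_0$,*
$$c\,\frac{T}{w(T)}\le R_T\le C\,\frac{T\log w(T)}{w(T)}.$$

*Algorithm 1 attains both upper bounds.*

*Remark 1:* The lower bound in (a) uses only filters with $\frac12\le|\Phi|\le\frac32$ on the disc. So when $S(w)=\infty$, unknown nonstationarity costs only a constant factor. If $\Phi^{-1}$ is assumed uniformly bounded on the disc, the proof of (a) gives regret $O((\log T)^{1+1/\gamma})$ for $w(j)=j^\gamma$ and every $\gamma\in(0,1]$. The threshold is therefore caused by the absence of a stability margin.

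*Remark 2:* The rate in (b) has a simple explanation. A bounded zero-free function with $\Phi(0)=1$ can be as small as $e^{-w(T)}$ on an arc of length about $1/w(T)$. When $S(w)<\infty$, such functions exist inside $\mathcal A$. The decay condition then no longer constrains the spectrum on that arc, which contains about $T/w(T)$ Fourier frequencies. Some condition $L\ge L_0$ is needed, since the class is uniformly stable if $L\sum_je^{-w(j)}<1$.

*Remark 3:* The upper bounds in Theorems 3.2 and 4.1 also hold for adversarial data. A variant of Algorithm 1 attains them on every sequence, against every $\Phi\in\mathcal A$ whose residuals satisfy $\|\varepsilon_t\|\le1$. This is proved after Lemma A.1.

## 4 Multivariate Methods

For one series, non-explosiveness restricts every coefficient of the filter. For several series it restricts only the determinant, which can leave the cointegrating relations free.

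**Theorem 4.1.** *Let $k\ge2$.*

*(a) If $S(w)=\infty$, then $R_T\asymp w^{-1}(\log T)\log T$.*

*(b) If $S(w)<\infty$ and $L\ge L_0(w)$, then $R_T\asymp T$. Moreover, there is a probability distribution on $\mathcal A$ such that for every forecaster, even one that depends on $T$, almost every $\Phi$ satisfies*
$$\liminf_{T\to\infty}\ \mathrm{Regret}_T(\Phi)/T\ge c.$$

*Remark 1:* For large $L$, sublinear regret is thus possible if and only if $S(w)=\infty$. When it is possible, the regret is at most $(\log T)^{3+o(1)}$.

*Remark 2:* The processes in (b) have the triangular form
$$H(B)x^{(1)}_t=\varepsilon^{(1)}_t,\qquad x^{(2)}_t=b(B)x^{(1)}_t+\varepsilon^{(2)}_t. \tag{3}$$
The filter $H$ is fixed and may be revealed to the forecaster. Only the cointegrating filter $b$ is unknown.

## 5 Universal Prediction

We return to $k=1$ and assume no knowledge of $w$, $L$, the horizon or the noise.

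Let $\mathrm{EW}(W)$ be the forecaster that clips outcomes and expert predictions to $[-W,W]$, and then runs the exponentially weighted average with uniform prior and rate $1/(8W^2)$. Enumerate the polynomials with rational coefficients and zero constant term as $P_1,P_2,\dots$. Lemma D.2 constructs finite sets $\mathcal F_{n,T}$ of analytic functions, which do not depend on the data. Define
$$\mathcal N_{n,T}=\{\exp(P_i+f):i\le T,\ f\in\mathcal F_{n,T}\}.$$

> **Algorithm 2: Universal forecaster**
>
> For $T=1,2,4,\dots$, reset all weights. For each $t\in(T/2,T]$:
> 1. Let $\hat a_t\in\mathbb R^T$ minimize $J_t(a)=T\|a\|_{4/3}^4+\sum_{s<t}\big(x_s-\sum_ja_jx_{s-j}\big)^4$. Set $p_t=\sum_j\hat a_{t,j}x_{t-j}$.
> 2. For each $n\le T$, forecast $x_t-p_t$ with $\mathrm{EW}(n^{1/4})$. The experts are the predictions of the filters in $\mathcal N_{n,T}$, minus $p_t$.
> 3. Combine these $T$ forecasts with $\mathrm{EW}(T^{1/4})$, and add $p_t$ to obtain $\tilde x_t$.

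**Theorem 5.1.** *Let $x$ be any real sequence. Let $\Phi$ be any non-explosive filter whose residuals $\varepsilon=\Phi(B)x$ satisfy $\sup_TT^{-1}\sum_{t\le T}\varepsilon_t^4<\infty$. Then Algorithm 2 satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big((x_t-\tilde x_t)^2-\varepsilon_t^2\big)\le0.$$
*Under Gaussian noise, $\mathrm{Regret}_T(\Phi)=o(T)$ for every non-explosive $\Phi$.*

*Remark 1:* The theorem covers series that no finite differencing can stabilize. Take the filter $H$ of Lemma B.3 and any polynomial filter $P$. As $z\uparrow1$, $|P/H|$ grows faster than every power of $1/(1-z)$. Hence the variance of $P(B)x_t$ is not polynomially bounded, while the average loss of Algorithm 2 tends to the noise variance.

*Remark 2:* By Theorem 4.1(b), Theorem 5.1 has no analogue for two series, even for coefficients that decay like $e^{-j^{0.49}}$.

## 6 Conclusions and Future Work

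One convergence condition on the coefficient decay determines the cost of an unknown transformation. On one side of it, nonstationarity costs a constant factor. On the other, one series can be learned slowly and two series cannot be learned. We have not closed the factor $\log w(T)$ in Theorem 3.2(b). It is also open whether that rate, or the guarantee of Theorem 5.1, can be attained in polynomial time.

## A Proof of Theorem 3.1

**Step 1: A recursion for the error.** Let $\Psi$ be any filter obeying the coefficient bound of $\mathcal A$, and put $u_t^\Psi=(\Psi-\Phi)(B)x_t$. This depends only on the data before time $t$. Let $\varphi=\det\Phi$ and $D^\Psi=(\Psi-\Phi)\operatorname{adj}\Phi$. Since $\varphi$ is scalar, $\varphi(B)u^\Psi=D^\Psi(B)\varepsilon$. That is,
$$u^\Psi_t=-\sum_{j=1}^{t-1}\varphi_ju^\Psi_{t-j}+\sum_{j=1}^{t-1}D^\Psi_j\varepsilon_{t-j}. \tag{4}$$
The series $\varphi$ and the entries of $D^\Psi$ are sums of products of $k$ series with coefficients $O(e^{-w(j)})$. In each term contributing to the coefficient of $z^j$, some index is at least $j/k$. Hence
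$$|\varphi_j|,\ \|D^\Psi_j\|\le r_j:=Ce^{-w(j/k)}. \tag{5}$$
The sequence $r_j$ is decreasing and summable.

**Step 2: The potential.** Put
$$\ell_t^\Psi=\|u_t^\Psi\|^2+2\langle\varepsilon_t,u_t^\Psi\rangle,\qquad \mu_t=-\mathbb E\log\sum_\Psi\rho_t(\Psi)e^{-\ell_t^\Psi/8}.$$
The logarithms telescope, so
$$\sum_{t\le T}\mu_t\le\log|\mathcal N|+\tfrac18kT\min_\Psi d_T(\Psi,\Phi)^2. \tag{6}$$
Fix $t$. Draw $\Psi$ from $\rho_t$, and write $u_s=u_s^\Psi$ for all $s\le t$. Integrating $e^{-\ell_t^\Psi/8}$ over $\varepsilon_t$ gives $e^{-3\|u_t\|^2/32}$. Jensen's inequality therefore yields
$$\mu_t\ge c\,\mathbb E\min(\|u_t\|^2,1)\ge0. \tag{7}$$
It remains to remove the truncation in (7).

**Step 3: Recent errors are small.** Let $I=\{t-J,\dots,t-1\}$ with $1\le J<t$. Set
$$\mathcal K=\mathbb E\,\mathrm{KL}(\rho_t\|\rho_{t-J}),\qquad U=\mathbb E\sum_{s\in I}\|u_s\|^2,\qquad N=\mathbb E\sum_{s\in I}\langle\varepsilon_s,u_s\rangle.$$
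The update rule gives $\mathcal K=\sum_I\mu_s-U/8-N/4$. For a fixed filter, $\exp(-\frac12\sum_I\langle\varepsilon_s,u_s\rangle-\frac18\sum_I\|u_s\|^2)$ has mean one given the data before $I$. The Donsker–Varadhan inequality thus gives $-N/2-U/8\le\mathcal K$. Combining the two relations,
$$\mathcal K/2+U/16\le\sum_{s\in I}\mu_s.$$

Let $i_s$ be the mutual information between $\Psi$ and $\varepsilon_s$ given $\varepsilon_1,\dots,\varepsilon_{s-1}$. Since $\rho_{t-J}$ depends only on the data before $I$, the chain rule gives $\sum_Ii_s\le\mathcal K$. These bounds hold for every $J$, and $r_j$ is decreasing. Summation by parts gives
$$\sum_{j<t}r_j\big(\mathbb E\|u_{t-j}\|^2+i_{t-j}\big)\le C\sum_{j<t}r_j\mu_{t-j}. \tag{8}$$

**Step 4: Decoupling.** Talagrand's (1996) inequality states that $W_2(\nu,N(0,I))^2\le2\,\mathrm{KL}(\nu\|N(0,I))$, where $W_2$ is the quadratic transport distance. For $s<t$, transport the conditional law of $\varepsilon_s$ given $(\Psi,\varepsilon_1,\dots,\varepsilon_{s-1})$ optimally to $N(0,I)$. Let $\tilde\varepsilon_s$ be the image of $\varepsilon_s$. The $\tilde\varepsilon_s$ are independent standard Gaussians, jointly independent of $\Psi$, and $\mathbb E\|\varepsilon_s-\tilde\varepsilon_s\|^2\le2i_s$.

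Write $u_t=V+Z$ with $V=\sum_{j<t}D^\Psi_j\tilde\varepsilon_{t-j}$. By (4), (5), Cauchy–Schwarz and (8),
$$\mathbb E\|Z\|^2\le C\sum_{j<t}r_j\mu_{t-j}.$$
Given $\Psi$, the vector $V$ is a centered Gaussian with bounded covariance. So $\mathbb E\|V\|^2\le C\,\mathbb E\min(\|V\|^2,1)$, which is at most $C\,\mathbb E\min(\|u_t\|^2,1)+C\,\mathbb E\|Z\|^2$. With (7),
$$\mathbb E\|u_t\|^2\le C\Big(\mu_t+\sum_{j<t}r_j\mu_{t-j}\Big).$$
By convexity, the regret in round $t$ is at most $\mathbb E\|u_t\|^2$. Sum over $t$ and apply (6). ∎

**Lemma A.1.** *There is a forecast $p_t$ such that, for every sequence and every $\Phi\in\mathcal A$,*
$$\|x_t-\varepsilon_t-p_t\|\le3\sum_{j<t}r_j\|\varepsilon_{t-j}\|.$$

*Proof.* Predict with a filter $\Psi$ that minimizes $\sum_jr_j\|\Psi(B)x_{t-j}\|$ subject to the coefficient bound. The minimum is at most $\sum_jr_j\|\varepsilon_{t-j}\|$. Insert $\|u_s^\Psi\|\le\|\Psi(B)x_s\|+\|\varepsilon_s\|$ into (4). ∎

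To prove Remark 3 of Section 3, suppose $\|\varepsilon_t\|\le1$ for all $t$. Then $x_t$ lies in a ball of known radius $C$ around $p_t$. Projecting each filter's prediction onto this ball can only reduce its loss, and on the ball the loss is $1/(8C^2)$-exp-concave. If $\min_\Psi d_T(\Psi,\Phi)\le\delta\le1$, exponential weights then has regret at most $8C^2\log|\mathcal N|+3\delta T$. The sets built in Steps 1 and 3 below give the stated rates. The forecast $p_t$ alone gives $O(T)$.

## B Proof of Theorem 3.2

By W1, we can fix $\kappa\in(0,1)$ with
$$L_1:=2+L\sum_{j\ge1}e^{-(1-\kappa)w(j)}<\infty.$$
Norms of functions on a circle use normalized arc length. For standard facts on regular variation see Bingham et al. (1987). Steps 1 and 2 are written for general $k$. The lemmas follow the main argument.

**Step 1: Upper bound in (a).** Since $S(w)=\infty$, the index of $w$ is at least $1/2$. So $w^{-1}$ is regularly varying with index at most $2$. By Lemma B.1 and (2), any $\Psi,\Phi\in\mathcal A$ with coefficients $A_j',A_j$ satisfy
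$$d_T(\Psi,\Phi)\le CT^D\sum_j\|A'_j-A_j\|.$$
Take $M=\lceil w^{-1}(\kappa^{-1}(D+2)\log T)\rceil$. The terms with $j>M$ sum to at most $Ce^{-\kappa w(M)}\le CT^{-D-2}$. Partition $\mathcal A$ by rounding the entries of $A_1,\dots,A_M$ to multiples of $T^{-D-3}$. Let $\mathcal N$ contain one filter from each nonempty cell. Then $\min_\Psi d_T(\Psi,\Phi)\le1/T$ and $\log|\mathcal N|\le CM\log T$. Apply Theorem 3.1.

**Step 2: Lower bound in (a).** Let $M=\lfloor w^{-1}(\frac18\log T)\rfloor$. Consider the polynomials $g=\sum_{j=1}^Mg_jz^j$ whose coefficients are multiples of $T^{-1/4}$ in $[0,T^{-1/8}]$. There are at least $T^{M/8}$ of them, and they are $T^{-1/4}$-separated in $L^2$. They satisfy $\|g\|_\infty\le\frac12$ and $\mathrm{diag}(1+g,1,\dots,1)\in\mathcal A$. Lemma B.4(ii) gives $R_T\ge cM\log T$.

**Step 3: Upper bound in (b).** Put $K=w(T)$. Since $w$ is increasing and $S(w)<\infty$, we have $w(j)=o(\sqrt j)$. The index of $w$ is thus at most $1/2$, and Potter's bound gives
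$$w(N)\ge cK(N/T)^{2/3}\ge cK^{1/3}\qquad\text{for }T/K\le N\le2T. \tag{9}$$

Write $\log\Phi=\sum_{j\ge1}c_jz^j$. Let $N$ range over the powers of two below $2T$. Let $\omega_N$ be the piecewise linear tent that equals $1$ at $N$ and vanishes outside $(N/2,2N)$. Define
$$f_N(z)=\sum_j\omega_N(j)c_jz^j.$$
Then $\sum_Nf_N\equiv\log\Phi\pmod{z^T}$.

The kernel $\sum_j\omega_N(j)e^{ij\theta}$ has $L^1$ norm at most $3/2$, since for $N\ge2$ it is a modulated Fejér kernel plus half of another. Because $\Phi$ has no zeros in the disc, $\log|\Phi|$ has mean zero on each circle $|z|=r<1$. It is also at most $\log L_1$, so its $L^1$ norm is at most $2\log L_1$. Its $j$th Fourier coefficient is $c_jr^j/2$ for $j\geq 1$. Letting $r\uparrow1$ gives $\|f_N\|_1\le6\log L_1$.

Put $\eta_N=N/(TK)$. Let $E_Nf\in\mathbb C^{16N}$ list the values of $f/\eta_N$ at the $16N$th roots of unity. For polynomials of degree at most $2N$, Bernstein's inequality in $L^\infty$ and $L^1$ gives
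$$\|f\|_\infty\le2\eta_N\|E_Nf\|_\infty,\qquad\|E_Nf\|_1\le32N\|f\|_1/\eta_N. \tag{10}$$
We now cover $\{E_Nf_N:\Phi\in\mathcal A\}$ by sup-norm balls of radius one.

*Case $N\le T/K$.* Apply Lemma B.2 with $X=\mathbb C^{16N}$ and $\Lambda=C/\eta_N$. The logarithm of the number of balls is at most $CN\log(TK/N)$.

*Case $N>T/K$.* Let $P$ be the truncation of $\Phi$ at degree $2N$. Put $y=\kappa w(2N)/(2N)$ and $R=e^{y/2}$. Concavity gives $jy\le\kappa w(j)$ for $j\le2N$, so $|P|\le L_1$ on $|z|\le e^y$. By Jensen's formula, $P$ has at most $2\log L_1/y$ zeros $\zeta$ in $|z|<R$.

Let $h(\theta)=\log|P(Re^{i\theta})|$. Its mean is nonnegative, so $\|h\|_1\le2\log L_1$. The series $\log P$ and $\log\Phi$ agree through degree $2N$. Hence the Poisson–Jensen formula gives
$$c_j=\frac1j\sum_\zeta\Big((\bar\zeta/R^2)^j-\zeta^{-j}\Big)+2\hat h(j)R^{-j},\qquad1\le j\le2N. \tag{11}$$
The last term contributes to $f_N$ a polynomial $v(z/R)$, where $\|v\|_1\le C$ and $z^{N/2}$ divides $v$. Integral means of analytic functions increase with the radius. So this contribution has $L^1$ norm at most $CR^{-N/2}\le Ce^{-\kappa w(N)/8}$.

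The sum in (11) has at most $p:=2\lceil2\log L_1/y\rceil\asymp N/w(N)$ exponential terms. We use the following classical fact (Iarrobino and Kanev, 1999, §1.3). For $2p\le d$, the Zariski closure of the set of vectors $(\sum_{i\le p}\alpha_i\lambda_i^j)_{0\le j\le d}$ is an irreducible variety of dimension $2p$ and degree $\binom{d-p+1}{p}$. It is the cone over a secant variety of the rational normal curve.

Apply this fact to the coordinates $N/2<j<2N$. Let $X$ be the image of the variety under the injective linear map
$$(s_j)\mapsto E_N\Big(\sum_j\omega_N(j)s_jz^j/j\Big).$$
Then $X$ does not depend on $\Phi$. It has dimension $2p$ and degree at most $(CK)^p$. Since $\eta_N\ge K^{-2}$, equations (9) and (10) give
$$\|E_Nf_N\|_1\le CNK^2,\qquad\mathrm{dist}_{\ell_1}(E_Nf_N,X)\le CNK^2e^{-cK^{1/3}}\le2p.$$
Lemma B.2 with $\Lambda=CK^3$ bounds the logarithm of the number of balls by $C(N/w(N))\log K$.

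*Combining the scales.* By (9), the bounds from the two cases sum over $N$ to at most $C(T/K)\log K$. Assign to each $\Phi$ one covering ball at every scale. Let $\mathcal N$ contain one filter for each assignment that occurs. If $\Psi$ and $\Phi$ have the same assignment, then by (10), $\Psi/\Phi\equiv e^F\pmod{z^T}$ for a polynomial $F$ with $\|F\|_\infty\le4\sum_N\eta_N\le C/K$. So $d_T(\Psi,\Phi)\le C/K$ by (2). Theorem 3.1 gives the upper bound.

**Step 4: Lower bound in (b).** Let $H$ be as in Lemma B.3. Put $\ell=1/(4K)$ and $\Phi_0(z)=H((1-\ell)z)$. If $z=(1-\ell)e^{i\theta}$ with $|\theta|\le\ell$, then $\mathrm{Re}\frac1{1-z}\ge\ell/(2\ell)^2=K$. Thus $|\Phi_0|\le e^{2-K}$ on the arc $|\theta|\le\ell$, and $|\Phi_0|\le e^2$ on the whole circle.

We first build a polynomial cutoff for this arc. Let
$$F_p(\theta)=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^2.$$
For $p=\lceil8\pi/\ell\rceil$, the function $F_p^{\lceil K\rceil}$ has degree $O(K^2)$ and is at most $4^{-K}$ for $\ell/4\le|\theta|\le\pi$. It is nonnegative and equals $1$ at zero, so its mean is at least $c/K^2$. Normalize it to mean one and convolve it with the indicator of $[-3\ell/4,3\ell/4]$. The result is an even trigonometric polynomial $q$ of degree $O(K^2)=o(T)$ with
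$$0\le q\le1,\qquad q\ge\tfrac12\ \text{ for }|\theta|\le\ell/2,\qquad q\le e^{-K}\ \text{ for }\ell\le|\theta|\le\pi.$$

Let $m=\lfloor T/8\rfloor$, $n=\lfloor m\ell/(4\pi)\rfloor\asymp T/K$ and $\theta_a=2\pi a/m$. For $\xi\in\{0,1\}^n$, define
$$g_\xi(e^{i\theta})=\tfrac12e^{2im\theta}q(\theta)\sum_{a=1}^n\xi_a\big(F_m(\theta-\theta_a)+F_m(\theta+\theta_a)\big).$$
This is a real polynomial of degree less than $4m\le T/2$, and $g_\xi(0)=0$. The $m$ translates $F_m(\cdot-\theta_a)$ sum to one, so $\|g_\xi\|_\infty\le\frac12$.

We check that $\Phi_0(1+g_\xi)\in\mathcal A$. It has no zeros in the disc, and the coefficients of $\Phi_0$ are $O(e^{-3w(j)})$. On the whole circle $|\Phi_0g_\xi|\le e^{2-K}$. So for $j\le T$, the $j$th coefficient of $\Phi_0g_\xi$ is at most $e^2e^{-w(j)}$. For $j>T$, it is at most
$$C\sum_{i\ge j/2}e^{-3w(i)}\le Ce^{-2w(j/2)}\le Ce^{-w(j)}.$$
These constants depend only on $w$, and they determine $L_0$.

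By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ words $\xi$ at mutual Hamming distance at least $n/4$. Parseval's identity on the $4m$th roots of unity, restricted to the points $\theta_a$, gives
$$\|g_\xi-g_{\xi'}\|_2^2\ge n/(256m)\ge c/K.$$
Lemma B.4(ii) yields $R_T\ge cT/K$. ∎

**Lemma B.1.** *If $S(w)=\infty$, there is $D$ such that $\|\Phi(z)^{-1}\|\le C(1-|z|)^{-D}$ for all $\Phi\in\mathcal A_k(w,L)$ and $|z|<1$.*

*Proof.* Let $\mathcal Q$ be the set of scalar series $\varphi$ with $\varphi(0)=1$ and $|\varphi_j|\le r_j$, where $r_j$ is as in (5). Concavity gives $r_j\le Ce^{-w(j)/k}$. Also $w(j)\ge j^{1/3}$ for large $j$. So $\mathcal Q$ is compact for uniform convergence of all derivatives on the closed disc.

We first show, by Carleson's argument, that no $\varphi\in\mathcal Q$ vanishes to infinite order at a point $\zeta$ of the unit circle. If it did, then $\sum_j\varphi_j\zeta^jj^m=0$ for all $m\ge0$. So
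$$\psi(x)=\sum_{j\ge0}\varphi_j\zeta^j\cos(\sqrt j\,x)$$
would vanish to infinite order at $0$. Let $v(s)=w(e^{2s})/(2k)$ and $M_m=\sup_{s\ge0}e^{ms-v(s)}$. The sequence $M_m$ is log-convex, and $\|\psi^{(m)}\|_\infty\le CM_m$. The Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11) forces $\psi\equiv0$ provided that
$$\int_1^\infty\log\Big(\sup_m\lambda^m/M_m\Big)\frac{d\lambda}{\lambda^2}=\infty.$$

To check this, write $\lambda=e^{s_0}$. Let $a\ge0$ be a subgradient of the convex function $v$ at $s_0$, and take $m=\lfloor a\rfloor$. Then $\log M_m\le as_0-v(s_0)$, so
$$\log(\lambda^m/M_m)\ge w(\lambda^2)/(2k)-\log\lambda.$$
The integral diverges because $S(w)=\infty$. But $\psi$ has mean value $\varphi_0=1$, a contradiction.

Interior zeros also have finite order. By compactness, there is $D_0$ such that $\max_{m\le D_0}|\varphi^{(m)}(z)|\ge c$ for all $\varphi\in\mathcal Q$ and $|z|\le1$.

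Now take $\varphi=\det\Phi$ and $\delta=1-|z|$. Cauchy's estimates give a point $z'$ within $\delta/2$ of $z$ with $|\varphi(z')|\ge c\delta^{D_0}$. The function $\log(C/|\varphi|)$ is positive and harmonic in the disc. Harnack's inequality gives $|\varphi(z)|\ge c\delta^{3D_0}$. Finally, $\operatorname{adj}\Phi$ is uniformly bounded. ∎

**Lemma B.2.** *Let $X\subset\mathbb C^m$ be an irreducible variety of dimension $D\ge1$ and degree at most $\Lambda^D$, where $\Lambda\ge2$ and $m\le\Lambda D$. The set of $v$ with $\|v\|_1\le\Lambda D$ and $\mathrm{dist}_{\ell_1}(v,X)\le D$ can be covered by $\Lambda^{CD}$ sup-norm balls of radius one, where $C$ is absolute.*

*Proof.* Let $Z$ be the set of vectors of Gaussian integers with at most $6D$ nonzero entries and $\ell_1$ norm at most $5\Lambda D$. Counting supports and then values gives $|Z|\le\Lambda^{CD}$.

Write $v=u+v_2$ with $u\in X$ and $\|v_2\|_1\le D$. Then $\|u\|_1\le2\Lambda D$, so at most $D$ entries of $u$ exceed $2\Lambda$ in modulus. Round these entries and set the others to zero. This gives $z\in Z$ with $\|u-z\|_2\le3\Lambda\sqrt D$.

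We use two classical volume bounds (Chirka, 1989, Chapter 3). Let $V(r)$ be the volume of a Euclidean ball of radius $r$ in $\mathbb C^D$. The $2D$-dimensional volume of $X$ inside any ball of radius $r$ is at most $\deg(X)V(r)$. If the center lies on $X$, it is at least $V(r)$.

Hence a $\sqrt D$-separated subset of $X$ within distance $3\Lambda\sqrt D$ of $z$ has at most $\Lambda^D(6\Lambda+1)^{2D}$ points. Choose a maximal such subset for each $z\in Z$. Then $v=u_0+v_1+v_2$, where $\|v_1\|_2\le\sqrt D$ and $u_0$ comes from a fixed list of $\Lambda^{CD}$ points.

At most $6D$ entries of $v_1+v_2$ exceed $1$ in modulus, and their moduli sum to at most $4D$. Rounding them gives $z'\in Z$ with $\|v-u_0-z'\|_\infty\le1$. ∎

**Lemma B.3.** *If $S(w)<\infty$, there is a scalar non-explosive filter $H$ with coefficients $|H_n|\le Ce^{-3w(n)}$, where $C$ depends only on $w$, such that*
$$\exp\Big(-\frac2{1-|z|}\Big)\le|H(z)|\le\exp\Big(2-\mathrm{Re}\frac1{1-z}\Big),\qquad|z|<1. \tag{12}$$

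*Proof.* Let $m_a=768\cdot2^{-a}w(4^a)$. Since $S(w)<\infty$, we can choose $a_0\ge0$ with $\sum_{a\ge a_0}m_a\le1$. Define
$$f(z)=\frac1{1-z}+\sum_{a\ge a_0}\frac{m_a}{1+2^{-a}-z},\qquad H=e^{f(0)-f}.$$
These functions are analytic off the segment $[1,2]$. At distance $d$ from it, $|f|\le2/d$ and $|f'|\le2/d^2$. Every term of $f$ has nonnegative real part on the closed disc minus $\{1\}$, and $0<f(0)\le2$. This proves (12).

Let $n$ be large and $\theta_0=4/\sqrt n$. Since $H$ is bounded in the disc, $H_n=\frac1{2\pi i}\oint H(z)z^{-n-1}dz$ over the unit circle. Keep the arc $|\theta|\le\theta_0$, and move the rest of the contour out to $|z|=2$ along the rays $\theta=\pm\theta_0$. On the moved part $d\ge\theta_0/2$, so $|f|\le\sqrt n$ and $|f'|\le n/2$. We bound the integrand on each piece.

- *Inner arc.* Choose $a$ with $\theta_0\le2^{-a}<2\theta_0$. The $a$th term of $f$ has real part at least $2^am_a/4=192w(4^a)$. This is at least $3w(n)$, since $4^a>n/64$ and $w$ is concave. So $|H|\le e^{2-3w(n)}$.
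- *Rays.* For $1\le r\le2$, we have $|H(re^{\pm i\theta_0})|r^{-n}\le e^{2-3w(n)}e^{n(r-1)/2}r^{-n}\le e^{2-3w(n)}$.
- *Outer arc.* Here $|H|2^{-n}\le e^{2+\sqrt n}2^{-n}\le e^{-3w(n)}$, because $w(n)=o(\sqrt n)$. ∎

**Lemma B.4.** *Fix a forecaster.*

*(i) Let $\Phi_1,\dots,\Phi_N$ be filters. Let $\mathcal E_1,\dots,\mathcal E_N$ be disjoint events determined by $x_1,\dots,x_T$, with $P_{\Phi_i}(\mathcal E_i)\ge\frac12$. Then $\max_i\mathrm{Regret}_T(\Phi_i)\ge\log(N/4)$.*

*(ii) Let $\Phi_0$ be a scalar filter. Let $g_1,\dots,g_N$ be real polynomials of degree at most $T/2$, with $g_i(0)=0$, $\|g_i\|_\infty\le\frac12$ and $\|g_i-g_j\|_2\ge\delta$ for $i\neq j$. Then one of the filters $\mathrm{diag}(\Phi_0(1+g_i),1,\dots,1)$ has regret at least $\min(\log N,cT\delta^2)-C$.*

*Proof.* (i) Let $Q$ be the law under which $x_t$ is $N(\tilde x_t,I)$ given the past. By data processing,
$$\mathrm{Regret}_T(\Phi_i)=2\,\mathrm{KL}(P_{\Phi_i}\|Q)\ge\log\frac1{Q(\mathcal E_i)}-\log4.$$
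Some $i$ has $Q(\mathcal E_i)\le1/N$.

(ii) Fix $i\ne j$ and let $G=(1+g_j)/(1+g_i)$. The singular values $\sigma_a$ of $[G]_T$ lie in $[\frac13,3]$ by (2), and their product is $1$. A Gaussian integral shows that the two data densities satisfy
$$-\log\int\sqrt{p_ip_j}=\frac12\sum_a\log\cosh(\log\sigma_a)\ge c\sum_a(\sigma_a^2-1-2\log\sigma_a)=c\sum_{n=1}^{T-1}(T-n)G_n^2.$$
The polynomial $g_j-g_i=(1+g_i)(G-1)$ has degree at most $T/2$. So $\delta^2\le\frac94\sum_{1\le n\le T/2}G_n^2$, and therefore
$$P_i(p_j\ge p_i)\le\int\sqrt{p_ip_j}\le e^{-cT\delta^2}.$$
Keep $\min(N,\lceil e^{cT\delta^2}/2\rceil)$ of the filters. Apply (i) with $\mathcal E_i$ the event that $p_i$ is strictly the largest of their densities. ∎

## C Proof of Theorem 4.1

Part (a) was proved in Steps 1 and 2 of Appendix B. In part (b), Lemma A.1 gives $R_T\le CT$. It remains to prove the almost-everywhere lower bound, which implies $R_T\ge cT$.

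**Step 1: The distribution.** Use the system (3) with $H$ from Lemma B.3, and let any further coordinates be white noise. Let $b(z)=\sum_{j\ge1}b_jz^j$ have independent coefficients, with $b_j$ uniform on $[-e^{-w(j)},e^{-w(j)}]$. The resulting filter $\Phi_b$ has determinant $H$. So it lies in $\mathcal A$ when $L\ge L_0$.

**Step 2: Many filters can be distinguished.** Let $n=\lfloor\sqrt T\rfloor$ and $M=\lfloor c_0n\rfloor$, with $c_0$ from Lemma C.1. Let $\mathcal G$ be the event in that lemma, and define
$$\mathcal E_b=\mathcal G\cap\Big\{\sum_{t\le T}\big(x_t^{(2)}-b(B)x_t^{(1)}\big)^2\le2T\Big\}.$$
For large $T$, $P_{\Phi_b}(\mathcal E_b)\ge\frac12$ for all $b$.

Fix all coefficients of $b$ except those at lags $n,2n,\dots,Mn$. Suppose that two choices $b,b'$ differ by more than $\delta=e^{-n/24}$ at one of these lags. On $\mathcal G$, the sequence $(b-b')(B)x^{(1)}$ then has $\ell_2$ norm at least $e^{n/120}>2\sqrt{2T}$ on $[1,T]$. So $\mathcal E_b$ and $\mathcal E_{b'}$ are disjoint.

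**Step 3: Counting.** Let $c_1=c_0/48$, and consider the choices of $b$ with $\mathrm{Regret}_T(\Phi_b)\le c_1T$. By Lemma B.4(i), at most $4e^{c_1T}$ of them can be pairwise more than $\delta$ apart. They are therefore covered by that many cubes of half-side $\delta$. Their conditional probability is at most
$$4e^{c_1T}\big(\delta e^{w(T)}\big)^M=\exp\big(-c_1T+o(T)\big),$$
since $w(T)=o(\sqrt T)$. This bound does not depend on the fixed coefficients, and it is summable in $T$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma C.1.** *Let $H(B)u_t=\varepsilon_t$ with standard Gaussian noise. There is an absolute constant $c_0\in(0,\frac12]$ such that the following holds with probability tending to one, where $n=\lfloor\sqrt T\rfloor$ and $M=\lfloor c_0n\rfloor$. Every polynomial $q=\sum_iq_iz^i$ of degree at most $M$ satisfies*
$$\Big(\sum_{t\le T}\big(q(B^n)u_t\big)^2\Big)^{1/2}\ge e^{n/20}\sum_i|q_i|.$$

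*Proof.* Write $|q|=\sum_i|q_i|$. Let $\zeta_0,\dots,\zeta_M$ be equally spaced points spanning $[e^{-12},e^{-11}]$, and let $\lambda$ be the length of this interval. Lagrange interpolation gives
$$|q|\le\max_a|q(\zeta_a)|\sum_{a=0}^M\frac{2^M(M/\lambda)^M}{a!\,(M-a)!}\le(4e/\lambda)^M\max_a|q(\zeta_a)|.$$
Choose $c_0$ so that $(4e/\lambda)^M\le e^{n/48}$.

Put $z_a=\zeta_a^{1/n}$. Almost surely $\sum_tu_tz^t=E(z)/H(z)$ in the disc, where $E(z)=\sum_t\varepsilon_tz^t$. Since $1-z_a\le12/n$, (12) gives $1/|H(z_a)|\ge e^{n/12-2}$. Each $E(z_a)$ is Gaussian with variance at least $\frac12$. So with probability tending to one, $|E(z_a)|\ge1/T$ for every $a$.

Next we bound the tail of the generating function. By (12), $|1/H|\le e^{4n}$ on $|z|=e^{-1/n}$. Parseval's identity gives $\mathbb E|u_t|\le e^{4n+t/n}$, and so
$$\mathbb E\sum_{t>T/2}|u_t|e^{-11t/n}\le Cn\,e^{4n-5T/n}\le Cn\,e^{-n}.$$
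With probability tending to one, this sum is at most $1$.

Assume both events, and let $y_t=q(B^n)u_t$. Since $Mn\le T/2$ and $z_a\le e^{-11/n}$, we have $|\sum_{t>T}y_tz_a^t|\le|q|$. Choose $a$ to maximize $|q(\zeta_a)|$. Then
$$\sum_{t\le T}|y_t|\ge\Big|\frac{q(\zeta_a)E(z_a)}{H(z_a)}\Big|-|q|\ge|q|\Big(\frac{e^{n/16-2}}T-1\Big).$$
Cauchy–Schwarz gives the claim for large $T$. ∎

## D Proof of Theorem 5.1

In this appendix $C$ is absolute. Write $\Phi=1-\sum_ja_jz^j$. Fix an epoch $(T/2,T]$, and put
$$\Gamma=1+\|a\|_1^4+T^{-1}\sum_{t\le T}\varepsilon_t^4,\qquad y_t=x_t-p_t.$$

**Step 1: Approximation.** The real part of $\log\Phi$ is bounded above. By Smirnov's theorem, $\log\Phi$ lies in the Hardy space $H^{1/2}$. Its dilations converge to it in that space, so polynomials approximate it there (Duren, 1970, Chapters 2–3). Hence for each $n$ there is $i$ with $\log\Phi-P_i\in\mathcal F_n$, where $\mathcal F_n$ is the set in Lemma D.2. By that lemma and (2), once $T\ge\max(i,n)$, some $\Psi\in\mathcal N_{n,T}$ has $d_T(\Psi,\Phi)\le C/n$. On any subinterval of $[1,T]$, the loss of $\Psi$ exceeds that of $\Phi$ by at most $C\Gamma T/n$.

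**Step 2: Aggregation.** Squared loss on $[-W,W]$ is $1/(8W^2)$-exp-concave. So for clipped outcomes, $\mathrm{EW}(W)$ with $N$ experts has regret at most $8W^2\log N$ (Cesa-Bianchi and Lugosi, 2006, §3.3). Clipping both prediction and outcome does not increase an expert's loss. In a round with $|y_t|>W$, the forecaster's true loss is at most $4y_t^2\le4y_t^4/W^2$. Its regret for the unclipped problem is therefore at most
$$8W^2\log N+4W^{-2}\sum_ty_t^4.$$

Apply this at both levels of Algorithm 2, and use Lemmas D.1 and D.2. On any initial segment of the epoch, the loss of the algorithm exceeds that of $\Phi$ by at most
$$C\Gamma^2\Big(\frac{T\log(2n)}{\sqrt n}+\sqrt T\log(2T)\Big).$$

**Step 3: Summing over epochs.** By assumption, $\Gamma$ is bounded over epochs. The epoch lengths grow geometrically, and the finitely many epochs with $T<\max(i,n)$ contribute a finite amount. So the limit superior in the theorem is at most $C(\sup\Gamma^2)\log(2n)/\sqrt n$. Let $n\to\infty$. Under Gaussian noise, $\mathbb E\Gamma^2$ is bounded and $i$ is not random, so the same argument applies in expectation. ∎

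**Lemma D.1.** *Define $p_t$ by line 1 of Algorithm 2 for all $t\le T$. Then $\sum_{t\le T}y_t^4\le C\Gamma^2T$.*

*Proof.* Write $\|\cdot\|$ for the $\ell_{4/3}$ norm and $h=\|\cdot\|^2$. Uniform convexity of $\ell_{4/3}$ (Ball et al., 1994) gives $h(v+d)\ge h(v)+\nabla h(v)\cdot d+\frac13\|d\|^2$. Therefore
$$h(v+d)^2-h(v)^2-\nabla(h^2)(v)\cdot d\ge\big(h(v+d)-h(v)\big)^2+\tfrac23h(v)\|d\|^2\ge\tfrac2{27}\|d\|^4.$$
For the last step, use the second term if $\|v\|\ge\|d\|/3$ and the first term otherwise. In one dimension this is the same inequality for $v\mapsto v^4$.

Fix $t$. Let $d=\hat a_{t+1}-\hat a_t$ and $u_s=\sum_jd_jx_{s-j}$. The residual of $\hat a_{t+1}$ at time $t$ is $y_t-u_t$. Since $\hat a_t$ minimizes $J_t$,
$$\min J_{t+1}-\min J_t\ge(y_t-u_t)^4+\tfrac2{27}\Big(T\|d\|^4+\sum_{s<t}u_s^4\Big).$$
Scalar filters commute, so $u_t=\sum_ja_ju_{t-j}+\sum_jd_j\varepsilon_{t-j}$. Hölder's inequality gives
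$$u_t^4\le8\Gamma\Big(T\|d\|^4+\sum_{s<t}u_s^4\Big).$$
Hence $y_t^4\le C\Gamma(\min J_{t+1}-\min J_t)$. Sum over $t$, and use $\min J_1=0$ and $\min J_{T+1}\le J_{T+1}(a_1,\dots,a_T)\le\Gamma T$. ∎

**Lemma D.2.** *Let $\mathcal F_n$ be the set of functions $f$ that are analytic in the disc, have real coefficients and $f(0)=0$, and satisfy*
$$\sup_{r<1}\int|f(re^{i\theta})|^{1/2}\frac{d\theta}{2\pi}\le n^{-3/2}.$$
*There is a subset $\mathcal F_{n,T}$ with $\log|\mathcal F_{n,T}|\le CT\log(2n)/n$ that approximates every $f\in\mathcal F_n$ within $C/n$, uniformly on $|z|=e^{-1/T}$.*

*Proof.* Let $r=(1-e^{-1/T})/8$. Cover the circle $|z|=e^{-1/T}$ by $O(T)$ equally spaced discs of radius $r$ centered on it. The concentric discs of radius $4r$ have bounded overlap, and they lie in an annulus of width $8r$ inside the unit disc. Let $M_i$ be the maximum of $|f|$ on the $i$th concentric disc of radius $2r$. Since $|f|^{1/2}$ is subharmonic,
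$$\sum_iM_i^{1/2}\le Cr^{-2}\int_{\text{annulus}}|f|^{1/2}\,dA\le CTn^{-3/2}.$$

Let $m_i$ be the least nonnegative integer with $M_i\le2^{m_i}/n$. Then
$$\sum_im_i^2\le C\sum_i(nM_i)^{1/2}\le CT/n.$$
There are at most $\exp(CT\log(2n)/n)$ such sequences $(m_i)$.

On the $i$th disc of radius $r$, the Taylor term of degree $l$ is at most $2^{m_i-l}/n$. The terms with $l\ge m_i$ thus sum to at most $2/n$. Specifying each of the first $m_i$ terms to accuracy $1/(nm_i)$ takes at most $\exp(Cm_i^2)$ choices. These data determine $f$ on the circle within $C/n$. Let $\mathcal F_{n,T}$ contain one function for each choice that occurs. ∎
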